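# How the Signature Level Must Grow with the Horizon in Linear-Quadratic Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme of Aqsha, Bank and Sánchez-Betancourt solves a linear-quadratic problem on a fixed horizon $T$ with controls that are linear in the level-$M$ signature of the noise. We ask how $M$ must grow with $T$. We consider Brownian noise, constant coefficients, control in the drift and positive definite running costs. If the uncontrolled system is mean-square stable, the relevant scale is $\sqrt T$. As $M^2/T\to\theta$, the value (per unit time, for inhomogeneous dynamics) converges to a limit given by a matrix Riccati equation in which $\theta$ plays the role of time. For stabilisable homogeneous systems with nondegenerate multiplicative noise, the required level has order $\sqrt{T\log T}$ on the stability boundary and order $T$ beyond it. Below these scales the cost of every signature control blows up, although the true value stays bounded. For a scalar state we find the sharp constant on the stability boundary.

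**Key words.** Signatures, linear-quadratic control, long horizon, Riccati equation, Hankel transform

## 1. Introduction

Linear functionals of the signature of the noise form a convenient class of open-loop controls [13, 6]. For linear-quadratic (LQ) problems, Aqsha, Bank and Sánchez-Betancourt [5] use them to obtain a finite-dimensional quadratic programme. They truncate the control at level $M$ and the state at level $L$, and prove convergence of the value as first $L\to\infty$ and then $M\to\infty$. In their experiments, $M\le3$ is already accurate.

The horizon $T$ is fixed in [5]. The optimal feedback barely changes when $T$ grows, but a signature control must reproduce it over all of $[0,T]$ with a single tensor. That tensor has about $(D+1)^M$ entries for $D$-dimensional noise. It is therefore natural to ask which level a given horizon requires, and what is lost with a lower one.

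The answer depends on the mean-square growth rate $g$ of the *uncontrolled* system. Throughout, the noise is Brownian, the coefficients are constant, the control acts on the drift, and the running cost is positive definite. Our contributions are as follows.

(i) We identify the limit of the space of level-$M$ controls when $T\to\infty$ and $M^2/T\to\theta$. After a unitary Hankel transform, it consists of all square-integrable adapted controls that are switched off at time $\theta$ (Proposition 3.2).

(ii) For $g<0$, in any dimension, we compute the limit of the value for every $\theta$ (Theorem 3.5). It is given by a Riccati equation that runs from the Lyapunov matrix at $\theta=0$ to the algebraic Riccati matrix at $\theta=\infty$. Unless a constant control is already asymptotically optimal, signature controls are asymptotically optimal exactly when $M^2/T\to\infty$.

(iii) For stabilisable homogeneous systems with nondegenerate multiplicative noise (Assumption 3.6) and nonzero initial state, the required level has order $\sqrt{T\log T}$ if $g=0$, and order $T$ if $g>0$ (Theorem 3.7). For a scalar state with volatility $\varsigma$ and $g=0$, the threshold is $(1+o(1))\,\varsigma\sqrt{T\log T}$.

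(iv) For the Brownian example of [5], every control of level $M\le2T-3$ costs at least $cT^{-1}e^{4(T-M)}-1$, while the true value is bounded in $T$ (Section 4.2).

**Related literature.** Quantitative results on signature truncation are recent. Horvath et al. [12] study approximation rates for path regression. Abi Jaber et al. [2] obtain sharp rates for truncating a given expansion. Their bound carries a factor $T^{(M+1)/2}(M!)^{-\varepsilon}$ with $\varepsilon\le1/2$, which is small only once $M$ is at least of order $T$. Ferrucci, Perrée and Lyons [11] trade the level against the number of subintervals in Euler schemes. Here the coefficients are optimised and the horizon grows. We know of no earlier scaling limit or lower bound for the control value in this regime. The tensor Riccati equations of [1] describe feedback controls with time-dependent coefficients and differ from the equation found here.

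Several of our tools have precedents. The chaos description of the time-augmented Brownian signature is used by Chevyrev et al. [8]. Approximating $e^{-t}$ on $[0,T]$ to fixed accuracy takes degree of order $\sqrt T$ [16, 3]. Proposition 3.2 is a multivariate relative of the Mehler–Heine formula [17], and we prove it by the resolvent method used for Sturm–Liouville kernels in [7]. Reciprocal systems, obtained by inverting the Laplace variable, are an established tool for deterministic algebraic Riccati equations; see [14].

Section 2 sets up kernels and the Hankel transform. Section 3 formulates the problem and proves the results. Section 4 works out two examples.

## 2. Notation for signatures and their kernels

### 2.1. Signature controls as polynomial kernels

Let $W$ be a $D$-dimensional Brownian motion on $[0,\infty)$ with its augmented natural filtration, and write $\mathbb E_t$ for conditional expectation. For a progressively measurable process $v$, of any finite dimension, put
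$$\|v\|_T^2=\mathbb E\int_0^T|v_t|^2\,dt,\qquad \|v\|=\|v\|_\infty .$$
Let $\mathcal H$ be the space of processes with $\|v\|<\infty$.

Let $\widehat{\mathbb W}$ be the Stratonovich signature of $(t,W_t)$, with the letter $0$ standing for time. We write $\mathcal S_M$ for the processes whose components have the form $\langle\ell,\widehat{\mathbb W}_t\rangle$, where $\ell$ is a constant linear combination of words of length at most $M$. By convention, $\mathcal S_\infty$ consists of all $v$ with $\|v\|_T<\infty$ for every finite $T$.

We write the Wiener chaos expansion of $v\in\mathcal S_\infty$ in terms of the *gaps* between consecutive times:
$$v_t=\sum_{w=d_1\cdots d_n}\int_{0<t_1<\dots<t_n<t}v_w(t_1,t_2-t_1,\dots,t-t_n)\,dW^{d_1}_{t_1}\cdots dW^{d_n}_{t_n}. \tag{2.1}$$
Here $w$ ranges over words in $\{1,\dots,D\}$, and $v_\emptyset(t)=\mathbb Ev_t$. The part of the sum with $|w|=n$ is denoted by $v^{[n]}$. With $\Delta_T=\{r\in\mathbb R_+^{n+1}:r_0+\dots+r_n\le T\}$, the Itô isometry reads
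$$\|v\|_T^2=\sum_w\int_{\Delta_T}|v_w(r)|^2\,dr .$$

**Lemma 2.1.**

*(a) For finite $M$, we have $v\in\mathcal S_M$ if and only if each $v_w$ is a polynomial of degree at most $M-|w|$, and is zero when $|w|>M$.*

*(b) For $X,f,h_d\in\mathcal S_\infty$, the equation*
$$X=x+\int_0^\cdot f\,dt+\sum_d\int_0^\cdot h_d\,dW^d \tag{2.2}$$
*holds if and only if, for all $w$ and $d$,*
$$X_\emptyset(t)=x+\int_0^tf_\emptyset(\tau)\,d\tau,\qquad X_{wd}(r,t)=(h_d)_w(r)+\int_0^tf_{wd}(r,\tau)\,d\tau .$$

*Proof.* The conversion between Itô and Stratonovich iterated integrals only adds shorter words, so both families span $\mathcal S_M$. The Itô integral of the word $0^{j_0}d_10^{j_1}\cdots d_n0^{j_n}$ has the single kernel $\prod_ir_i^{j_i}/j_i!$. This proves (a). For (b), insert (2.1) in (2.2), apply the stochastic Fubini theorem and compare kernels. ∎

In particular, for finite $M$, every $U\in\mathcal S_M$ is an Itô process. Its $d$-th diffusion coefficient $\nabla_dU$ belongs to $\mathcal S_M$ and has kernels $(\nabla_dU)_w(r)=U_{wd}(r,0)$.

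### 2.2. A Hankel transform of adapted processes

Let $\mathrm J_0$ be the Bessel function of order zero. The classical Hankel transform
$$H\phi(\lambda)=\int_0^\infty \mathrm J_0(2\sqrt{\lambda r})\,\phi(r)\,dr$$
is self-adjoint and unitary on $L^2(\mathbb R_+)$. It maps $e^{-pr}$ to $p^{-1}e^{-\lambda/p}$, and it turns $-\partial_r r\partial_r$ into multiplication by $\lambda$.

Applying $H$ to every variable of every kernel in (2.1) defines a unitary involution $\mathsf H$ of $\mathcal H$. We write $\lambda$ for the time variable of $\mathsf Hv$. For $\theta\in[0,\infty]$, let
$$\mathcal B_\theta=\{v\in\mathcal H:(\mathsf Hv)_\lambda=0\text{ for }\lambda>\theta\},$$
and let $\Pi_\theta$ be the orthogonal projection onto $\mathcal B_\theta$. Thus $\mathcal B_0=\{0\}$ and $\mathcal B_\infty=\mathcal H$.

Up to sign, the transform exchanges a process with its drift.

**Lemma 2.2.** *For $X,f,h_d\in\mathcal H$, equation (2.2) is equivalent to*
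$$-\mathsf Hf=x-\int_0^\cdot\mathsf HX\,d\lambda+\sum_d\int_0^\cdot\mathsf Hh_d\,dW^d .$$

*Proof.* Write $\hat\phi$ for the Laplace transform. Self-adjointness gives $\widehat{H\phi}(q)=q^{-1}\hat\phi(1/q)$.

For $\phi,\psi\in L^2(\mathbb R_+)$, the identity $\phi=c+\int_0^\cdot\psi$ is equivalent to $p\hat\phi(p)=c+\hat\psi(p)$ for all $p>0$. With $p=1/q$, this becomes $\widehat{H\phi}(q)=c+q\widehat{H\psi}(q)$, which is equivalent to $-H\psi=c-\int_0^\cdot H\phi$.

Apply this equivalence to the last variable in Lemma 2.1(b), and then apply $H$ to the remaining variables. ∎

## 3. Problem formulation and results

### 3.1. The control problem and its reciprocal

The state takes values in $\mathbb R^N$ and the control in $\mathbb R^K$. In Itô form, the dynamics of [5] are
$$dX_t=(b_0+aX_t+bu_t)\,dt+\sum_{d=1}^D(s_d+\sigma_dX_t)\,dW_t^d,\qquad X_0=x. \tag{3.1}$$
The system is *homogeneous* if $b_0=0$ and all $s_d=0$. Let $A,B$ be symmetric positive definite and $E$ symmetric positive semidefinite. Put
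$$q(x,u)=x^\top Ax+u^\top Bu,\qquad J_T(u)=\mathbb E\Big[\int_0^Tq(X_t,u_t)\,dt+X_T^\top EX_T\Big],$$
$$V_M(T)=\inf_{u\in\mathcal S_M}J_T(u).$$
Thus $V_\infty(T)$ is the true value. For finite $M$, the proof of the main theorem of [5] shows that the value of their scheme tends to $V_M(T)$ as $L\to\infty$. Moreover, for every $L$, the control returned by the scheme has true cost at least $V_M(T)$.

The constants $c,C>0$ below never depend on $M$ or $T$.

On symmetric matrices, define
$$\mathcal G(P)=a^\top P+Pa+\sum_d\sigma_d^\top P\sigma_d,$$
and let $g$ be the largest real part of an eigenvalue of $\mathcal G$. The flow $\Phi$ of the uncontrolled homogeneous system satisfies $\mathbb E[\Phi_{0,t}^\top\Phi_{0,t}]=e^{t\mathcal G}I$. Hence $g<0$ means mean-square stability. In that case $e^{ta}=\mathbb E\Phi_{0,t}$ decays exponentially, so $a$ is invertible.

Two controls produce states that differ by $\int_0^t\Phi_{\tau,t}\,b(u_\tau-u'_\tau)\,d\tau$. Independence of increments gives
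$$\|X^u_t-X^{u'}_t\|_{L^2}\le C\int_0^t(1+t-\tau)^Ce^{g(t-\tau)/2}\,\|u_\tau-u'_\tau\|_{L^2}\,d\tau . \tag{3.2}$$
Since $J_T^{1/2}$ is a seminorm of the pair $(X,u)$, Young's inequality yields
$$|J_T(u)^{1/2}-J_T(u')^{1/2}|\le\Gamma_T\|u-u'\|_T,\qquad
\Gamma_T=\begin{cases}C,&g<0,\\ C(1+T)^Ce^{gT/2},&g\ge0.\end{cases} \tag{3.3}$$

For the homogeneous system started at $x$, we write $J^{\rm h}_T(x;u)$ for the cost and $I_T(x;u)$ for its running part. We allow $T=\infty$ in $I_T$.

The system is *stabilisable* if some feedback $u=FX$ makes the homogeneous system mean-square stable. We use the following standard fact [4]. For a stabilisable system, $\min_{u\in\mathcal H}I_\infty(x;u)=x^\top P_\infty x$, where $P_\infty$ solves the algebraic Riccati equation. The unique minimiser $u^*$ is generated by the stabilising feedback $F=-B^{-1}b^\top P_\infty$.

By Lemma 2.2, a pair $(X,u)$ in $\mathcal H$ solves the homogeneous system if and only if $(\xi,v)=(\mathsf HX,\mathsf Hu)$ solves the *reciprocal system*
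$$Y=-(a\xi+bv),\qquad dY_\lambda=-\xi_\lambda\,d\lambda+\sum_d\sigma_d\xi_\lambda\,dW^d_\lambda,\qquad Y_0=x. \tag{3.4}$$
By unitarity, $I_\infty(x;u)=\mathbb E\int_0^\infty q(\xi_\lambda,v_\lambda)\,d\lambda$.

**Lemma 3.1.** *Let $u=FX$ be generated by a stabilising feedback in the homogeneous system. Then $\|u-\Pi_\theta u\|\le Ce^{-c\theta}$ for all $\theta\ge0$. If $u\in\mathcal B_\theta$ for some finite $\theta$, then $u=0$.*

*Proof.* The matrix $a+bF$ is invertible, and $\xi=-(a+bF)^{-1}Y$. So (3.4) is a linear SDE for $Y$ with constant coefficients, and $\lambda\mapsto\mathbb E|v_\lambda|^2$ is an exponential polynomial. Being integrable, it decays exponentially. Being analytic, it vanishes on a half-line only if it is zero. ∎

### 3.2. The long-horizon limit of signature controls

Let $\Pi_{M,T}$ be the orthogonal projection of $\mathcal H$ onto $\{1_{[0,T]}v:v\in\mathcal S_M\}$.

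**Proposition 3.2.** *If $T\to\infty$ and $M^2/T\to\theta\in[0,\infty]$, then $\Pi_{M,T}\to\Pi_\theta$ strongly. In particular, every weak limit of elements of the ranges of $\Pi_{M,T}$ lies in $\mathcal B_\theta$.*

*Proof.* The cases $\theta=0$ and $\theta=\infty$ follow from the others by monotonicity in $M$. All the projections act kernel by kernel, so we fix $n$ and work in $L^2(\mathbb R_+^{n+1})$.

On $\Delta_T$, consider the classical operator (see [10])
$$\mathcal L_T=-\sum_{i,j=0}^n\partial_i\Big(\delta_{ij}r_i-\frac{r_ir_j}{T}\Big)\partial_j .$$
On each face of $\Delta_T$, its coefficient matrix annihilates the normal vector. Hence $\mathcal L_T$ is symmetric on functions that are smooth on the closed simplex.

On polynomials of degree at most $m$, the operator $\mathcal L_T-m(m+n+1)/T$ takes values in those of degree at most $m-1$. By symmetry, it vanishes on the orthogonal polynomials of degree $m$. These polynomials are complete, so $\mathcal L_T$ is essentially self-adjoint. We extend its closure by zero on functions supported outside $\Delta_T$. By Lemma 2.1(a), for $M\ge n$,
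$$\Pi_{M,T}=1_{\Delta_T}\,1_{[0,\theta_T]}(\mathcal L_T),\qquad\theta_T=\frac{(M-n)(M+1)}{T}\to\theta .$$
Similarly, $\Pi_\theta=1_{[0,\theta]}(\mathcal L)$, where $\mathcal L=-\sum_i\partial_ir_i\partial_i$.

Substitute $r_i=|y_i|^2$ with $y_i\in\mathbb R^2$. Then $\mathcal L$ becomes a quarter of the negative Laplacian, acting on functions that are radial in each $y_i$. Therefore $\mathcal L$ has no eigenvalues, and $C_c^\infty([0,\infty)^{n+1})$ is a core for it.

For $\phi$ in this core, $\psi=(\mathcal L+\mathrm i)\phi$ and $T$ large,
$$\|(\mathcal L_T+\mathrm i)^{-1}\psi-(\mathcal L+\mathrm i)^{-1}\psi\|\le\|(\mathcal L-\mathcal L_T)\phi\|=O(1/T).$$
Such $\psi$ are dense, so $\mathcal L_T\to\mathcal L$ in the strong resolvent sense. Spectral projections then converge strongly on every bounded interval whose endpoints are not eigenvalues of $\mathcal L$ [15, Theorem VIII.24]. Squeezing $\theta_T$ between $\theta-\varepsilon$ and $\theta+\varepsilon$ proves the first claim.

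If $u^T=\Pi_{M,T}u^T$ converges weakly to $u$, then $\langle u,\phi\rangle=\lim\langle u^T,\Pi_{M,T}\phi\rangle=\langle u,\Pi_\theta\phi\rangle$ for all $\phi\in\mathcal H$. This proves the second claim. ∎

**Corollary 3.3.** *For a homogeneous system, if $T\to\infty$ and $M^2/T\to\theta\in[0,\infty]$, then*
$$\liminf V_M(T)\ge\inf_{u\in\mathcal B_\theta}I_\infty(x;u).$$

*Proof.* Suppose the left side is finite, and take near-minimisers along a sequence that realises it. Cut them off at $T$. They are bounded in $\mathcal H$ because $B>0$, so a subsequence converges weakly to some $u\in\mathcal B_\theta$. For finite $T_0$, the functional $I_{T_0}$ is convex and continuous. Hence $I_{T_0}(x;u)\le\liminf V_M(T)$. Now let $T_0\to\infty$. ∎

### 3.3. Stable systems: a Riccati equation in the level

Let $g<0$, and let $P_0$ solve the Lyapunov equation $\mathcal G(P_0)+A=0$. Writing $Q=A+\sum_d\sigma_d^\top P\sigma_d$, consider
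$$\frac{dP}{d\theta}=(I+PQ^{-1}a^\top)\big(aQ^{-1}a^\top+bB^{-1}b^\top\big)^{-1}(I+aQ^{-1}P)-PQ^{-1}P,\qquad P(0)=P_0. \tag{3.5}$$

**Proposition 3.4.** *If $g<0$, equation (3.5) has a unique positive semidefinite solution on $[0,\infty)$. It decreases to $P(\infty):=P_\infty$, and*
$$\min_{u\in\mathcal B_\theta}I_\infty(x;u)=x^\top P(\theta)x,\qquad\theta\in[0,\infty].$$

*Proof.* By (3.2), every $u\in\mathcal H$ has its state in $\mathcal H$, so (3.4) applies. Since $\xi=-a^{-1}(Y+bv)$, this is a linear SDE for $Y$ with control $v$. The constraint $u\in\mathcal B_\theta$ says that $v$ is arbitrary on $[0,\theta]$ and zero afterwards.

Let $\theta<\infty$. For $\lambda>\theta$ we have $Y=-a\xi$, and Itô's formula gives
$$\frac{d}{d\lambda}\mathbb E[Y^\top P_0Y]=\mathbb E[\xi^\top\mathcal G(P_0)\xi]=-\mathbb E[\xi^\top A\xi].$$
Since $Y\in\mathcal H$, it follows that
$$I_\infty(x;u)=\mathbb E\Big[\int_0^\theta q(\xi_\lambda,v_\lambda)\,d\lambda+Y_\theta^\top P_0Y_\theta\Big].$$

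This is an LQ problem with horizon $\theta$ and control-dependent noise. Its terminal cost is nonnegative, and its running cost is at least $v^\top Bv$. For such problems the minimum is attained, and the value is the quadratic form of the unique, globally defined solution of the Riccati equation [19, Chapter 6]. With $y=-Y$, that equation is
$$y^\top\frac{dP}{d\theta}\,y=\min_{a\xi+bv=y}\big\{\xi^\top Q\xi+v^\top Bv+2y^\top P\xi\big\}.$$
Substituting $\xi=\zeta-Q^{-1}Py$ and minimising gives (3.5).

Finally, the spaces $\mathcal B_\theta$ increase, their union over finite $\theta$ is dense in $\mathcal H$, and $I_\infty$ is continuous on $\mathcal H$. Hence $P(\theta)\downarrow P_\infty$. ∎

We can now state the first main result. It includes the case $M=\infty$.

**Theorem 3.5.** *Let $g<0$, $T\to\infty$ and $M^2/T\to\theta\in[0,\infty]$.*

*(a) If the system is homogeneous, then $V_M(T)\to x^\top P(\theta)x$.*

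*(b) In general, $V_M(T)/T\to\Lambda(\theta)$, where*
$$\Lambda(\theta)=\min_{b_0+a\bar x+b\bar u=0}\Big\{q(\bar x,\bar u)+\sum_d(s_d+\sigma_d\bar x)^\top P(\theta)(s_d+\sigma_d\bar x)\Big\}.$$

*In both cases the limit is either constant in $\theta$, or strictly larger at every finite $\theta$ than at $\theta=\infty$.*

*Proof.* (a) The lower bound is Corollary 3.3. For the upper bound, let $u$ minimise $I_\infty$ over $\mathcal B_\theta$. Then $\Pi_{M,T}u\to u$, so (3.3) gives $J_T(\Pi_{M,T}u)^{1/2}-J_T(u)^{1/2}\to0$. Also $\mathbb E|X^u_T|^2\to0$ by (3.2), because a convolution of two square-integrable functions vanishes at infinity. Hence $J_T(u)\to I_\infty(x;u)$.

(b) We split each kernel at its first gap. Put $m=\mathbb EX$ and $\mu=\mathbb Eu$. Let $u^{d,\tau}$ be the process with kernels $(u^{d,\tau})_w(r)=u_{dw}(\tau,r)$, and define $X^{d,\tau}$ likewise.

By Lemma 2.1(b), $m'=b_0+am+b\mu$. By the same lemma, for almost every $\tau$, the process $X^{d,\tau}$ is the state of the homogeneous system with control $u^{d,\tau}$ and initial value $s_d+\sigma_dm(\tau)$. The isometry therefore gives
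$$J_T(u)=\int_0^Tq(m,\mu)\,dt+m(T)^\top Em(T)+\sum_d\int_0^TJ^{\rm h}_{T-\tau}\big(s_d+\sigma_dm(\tau);u^{d,\tau}\big)\,d\tau. \tag{3.6}$$

*Upper bound.* Let $(\bar x,\bar u)$ attain $\Lambda(\theta)$, and put $z_d=s_d+\sigma_d\bar x$. By stability, changing the initial state changes $J_T^{1/2}$ by $O(1)$, so we may assume $x=\bar x$.

Let $u^d\in\mathcal S_{M-1}$ minimise $J^{\rm h}_T(z_d;\cdot)$, with $u^d=0$ if $M=0$, and let $X^d$ be its state. Define $u\in\mathcal S_M$ by $u_\emptyset=\bar u$ and $u_{dw}(\tau,r)=u^d_w(r)$. Then $m\equiv\bar x$, and (3.6) gives
$$J_T(u)\le Tq(\bar x,\bar u)+\bar x^\top E\bar x+\sum_d\Big(T\,J^{\rm h}_T(z_d;u^d)+|E|\,\|X^d\|_T^2\Big).$$
By (a), $J^{\rm h}_T(z_d;u^d)\to z_d^\top P(\theta)z_d$, and so $\|X^d\|_T$ is bounded. Thus $\limsup V_M(T)/T\le\Lambda(\theta)$.

*Lower bound.* Take minimisers $u$ along a sequence that realises the lower limit. Then $\|u\|_T^2+\|X\|_T^2=O(T)$, and stability gives $|m(T)|=O(\sqrt T)$. Along a subsequence, the averages of $(m,\mu)$ over $[0,T]$ converge to some $(\bar x,\bar u)$. Integrating the equation for $m$ shows that $b_0+a\bar x+b\bar u=0$. Put $z_d=s_d+\sigma_d\bar x$ and
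$$\bar u^d_T=\frac1T\int_0^T1_{[0,T-\tau]}\,u^{d,\tau}\,d\tau .$$
Then $\|\bar u^d_T\|^2\le\|u\|_T^2/T=O(1)$. On $\Delta_T$, the kernels of $\bar u_T^d$ are
$$\frac1T\int_0^{T-\sum_ir_i}u_{dw}(\tau,r)\,d\tau .$$
For finite $M$, these are polynomials of degree at most $M-|w|$. Hence $\bar u^d_T$ lies in the range of $\Pi_{M,T}$. Along a further subsequence, it converges weakly to some $\bar u^d\in\mathcal B_\theta$.

Fix $T_0$. For $\tau\le T-T_0$, bound $J^{\rm h}_{T-\tau}$ from below by $I_{T_0}$, which is jointly convex and continuous in the initial value and the control. By Cauchy–Schwarz, the average of $u^{d,\tau}$ over $\tau\in[0,T-T_0]$ differs from $\bar u_T^d$ by $O(T^{-1/2})$ in $\|\cdot\|_{T_0}$. Likewise, the average of $s_d+\sigma_dm(\tau)$ over this interval tends to $z_d$. Jensen's inequality in (3.6) and weak lower semicontinuity now give
$$\liminf\frac{V_M(T)}T\ge q(\bar x,\bar u)+\sum_dI_{T_0}(z_d;\bar u^d).$$
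Letting $T_0\to\infty$ and using Proposition 3.4 proves (b).

*Strictness.* Suppose $z^\top P(\theta)z=z^\top P_\infty z$ for some finite $\theta$. Then the optimal control $u^*$ started from $z$ lies in $\mathcal B_\theta$, so it vanishes by Lemma 3.1. Hence $z^\top P_0z=z^\top P_\infty z$. In (a), apply this with $z=x$. In (b), if $\Lambda(\theta)=\Lambda(\infty)$, apply it to each $z_d$ at a minimiser for $\Lambda(\theta)$ to obtain $\Lambda(0)=\Lambda(\infty)$. ∎

### 3.4. Critical and unstable systems

In this subsection the system is homogeneous and $g\ge0$.

**Assumption 3.6.** *We have $\bigcap_d\ker\sigma_d=\{0\}$, and $\mathcal G(\Sigma)=g\Sigma$ for some positive definite $\Sigma$.*

We fix such a $\Sigma$ and let $\varsigma>0$ be the largest number with $\sum_d\sigma_d^\top\Sigma\sigma_d\ge\varsigma^2\Sigma$. For $N=1$, the assumption just says that $\varsigma^2=\sum_d\sigma_d^2>0$, and then $g=2a+\varsigma^2$.

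The second condition holds whenever $a,\sigma_1,\dots,\sigma_D$ have no common nontrivial invariant subspace. Indeed, $e^{t\mathcal G}$ preserves the positive semidefinite cone, so the Perron–Frobenius theorem gives a nonzero $\Sigma\ge0$ with $\mathcal G(\Sigma)=g\Sigma$; see [9]. If $\Sigma y=0$, then $y^\top\mathcal G(\Sigma)y=0$ forces $\Sigma\sigma_dy=0$ for all $d$. Next, $\mathcal G(\Sigma)y=0$ forces $\Sigma ay=0$. So $\ker\Sigma$ is a common invariant subspace, and is therefore trivial.

**Theorem 3.7.** *Let the system be homogeneous and stabilisable, with $g\ge0$ and $x\ne0$, and let Assumption 3.6 hold. As $T\to\infty$, the true value tends to $x^\top P_\infty x$, and there is $\kappa_+<\infty$ with the following properties.*

*(a) Let $g=0$. If $M\ge\kappa\sqrt{T\log T}$ with $\kappa>\kappa_+$, then $V_M(T)\to x^\top P_\infty x$. If $M\le\kappa\sqrt{T\log T}$ with $\kappa<\varsigma$, then*
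$$V_M(T)\ge T^{1-\kappa^2/\varsigma^2-o(1)}.$$
*For $N=1$ one can take $\kappa_+=\varsigma$.*

*(b) Let $g>0$. If $M\ge\kappa_+T$, then $V_M(T)\to x^\top P_\infty x$. For all finite $M$ and all $T\ge1$,*
$$V_M(T)\ge\frac cT\exp\Big(gT-\frac{2\sqrt g}{\varsigma}M\Big).$$

The lower bounds rest on two facts. First, an element $U$ of $\mathcal S_M$ with $U_0\neq0$ cannot satisfy $\nabla_dU=\sigma_dU$ for all $d$, since its highest chaos would produce a higher one. Second, a state that stays small under a level-$M$ control is close to an element of $\mathcal S_M$ that nearly satisfies these relations. We quantify the first fact now.

**Lemma 3.8.** *Suppose $\sum_d\sigma_d^\top\sigma_d\ge\varsigma^2I$ with $\varsigma>0$. Let $M<\infty$, let $U\in\mathcal S_M$ be $\mathbb R^N$-valued, and put $R_d=\sigma_dU-\nabla_dU$. Then*
$$|U_0|^2\le\Big(e^{(M+1)^2/(\varsigma^2T)}-1\Big)\sum_d\|R_d\|_T^2 .$$

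*Proof.* Put $\theta=(M+1)^2/T$. We first show that a polynomial $\phi$ of degree at most $M-n$ in $n+1$ variables satisfies
$$\phi(0)^2\le\frac{\theta^{n+1}}{(n+1)!}\int_{\Delta_T}\phi^2 . \tag{3.7}$$
By scaling, we may take $T=1$. The average $\bar\phi(t)$ of $\phi$ over the slice $\sum_ir_i=t$ is a polynomial of degree at most $M-n$. It satisfies $\bar\phi(0)=\phi(0)$ and $\int_0^1\bar\phi^2\,t^n\,dt\le n!\int_{\Delta_1}\phi^2$.

The Jacobi polynomials $P_i^{(n,0)}(1-2t)$ are orthogonal for $t^n\,dt$ on $[0,1]$. They have squared norm $1/(2i+n+1)$ and take the value $\binom{i+n}{n}$ at $t=0$ [17]. Expand $\bar\phi$ in them and apply Cauchy–Schwarz. Then (3.7) follows from the telescoping sum
$$n!\sum_{i=0}^{M-n}(2i+n+1)\binom{i+n}{n}^2=(n+1)!\binom{M+1}{n+1}^2\le\frac{(M+1)^{2n+2}}{(n+1)!}.$$

Now put
$$\alpha_n^2=\sum_{|w|=n}|U_w(0)|^2,\qquad\beta_n^2=\sum_d\sum_{|w|=n}|(R_d)_w(0)|^2 .$$
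Since $\sigma_dU_w(0)=U_{wd}(0)+(R_d)_w(0)$, we have $\varsigma\alpha_n\le\alpha_{n+1}+\beta_n$. Also $\alpha_{M+1}=0$. Therefore
$$|U_0|=\alpha_0\le\sum_{n=0}^M\varsigma^{-n-1}\beta_n .$$
By (3.7), $\beta_n^2\le\frac{\theta^{n+1}}{(n+1)!}\sum_d\|R_d^{[n]}\|_T^2$. Cauchy–Schwarz in $n$ finishes the proof. ∎

The next result does not involve the cost. It holds however much control effort is spent.

**Proposition 3.9.** *Let the system be homogeneous, let Assumption 3.6 hold, and let $u\in\mathcal S_M$ with $M<\infty$. The following bounds hold with constants independent of $u$.*

*(a) If $g=0$ and $0<\varepsilon<1$, then*
$$\|X^u\|_T^2\ge c_\varepsilon|x|^2\,T\exp\Big(-\frac{(M+1)^2}{(1-\varepsilon)\varsigma^2T}\Big).$$

*(b) If $g>0$ and $T\ge1+(M+1)/(\varsigma\sqrt g)$, then*
$$\|X^u\|_T^2\ge\frac{c|x|^2}{T}\exp\Big(gT-\frac{2\sqrt g}{\varsigma}M\Big).$$

*Proof.* Replacing $X$ by $\Sigma^{1/2}X$, we may assume $\Sigma=I$. With $\Xi=\sum_d\sigma_d^\top\sigma_d$, we then have $a+a^\top+\Xi=gI$ and $\Xi\ge\varsigma^2I$.

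Write $T=T'+S$ with $T',S>0$. Let $\chi\in C^1(\mathbb R)$ be supported in $[0,S]$, with $\int\chi=1$, and put
$$\nu_0^2=\int\chi(r)^2e^{-gr}\,dr,\qquad\nu_1^2=\int\chi'(r)^2e^{-gr}\,dr .$$

*Step 1: splitting the state.* For $\tau\ge t$, let
$$d_\tau\Psi_{t,\tau}=\Psi_{t,\tau}\Big(-(a+\Xi)\,d\tau+\sum_d\sigma_d^\top\,dW^d_\tau\Big),\qquad\Psi_{t,t}=I .$$
The processes $\Psi$, $X$ and $u$ have moments of all orders. Itô's formula gives $\mathbb E[\Psi_{t,t+r}\Psi_{t,t+r}^\top]=e^{-gr}I$ and
$$\mathbb E_t[\Psi_{t,t+r}X_{t+r}]=X_t+\int_0^r\mathbb E_t[\Psi_{t,t+r'}\,bu_{t+r'}]\,dr'. \tag{3.8}$$
For $t\le T'$, define
$$Z_t=\int\chi(r)\,\mathbb E_t[\Psi_{t,t+r}X_{t+r}]\,dr,$$
and define $\widetilde Z_t$ in the same way with $\chi'$ in place of $\chi$. Since $\Psi_{t,t+r}$ is independent of the past at time $t$, we have $|\mathbb E_t[\Psi_{t,t+r}X_{t+r}]|^2\le e^{-gr}\,\mathbb E_t|X_{t+r}|^2$. Hence
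$$\|Z_t\|_{L^2}\le\nu_0\|X\|_T,\qquad\|\widetilde Z_t\|_{L^2}\le\nu_1\|X\|_T. \tag{3.9}$$

By Chen's identity, $u_{t+r'}$ is a linear combination of products $\widehat{\mathbb W}^{w_1}_t\,\widehat{\mathbb W}^{w_2}_{t,t+r'}$ with $|w_1|+|w_2|\le M$. The matrix $\mathbb E_t[\Psi_{t,t+r'}\widehat{\mathbb W}^{w_2}_{t,t+r'}]$ is deterministic and does not depend on $t$. Integrating (3.8) against $\chi$ therefore shows that $U:=X-Z$ coincides on $[0,T']$ with an element of $\mathcal S_M$.

*Step 2: an energy identity.* Put $R_d=\sigma_dU-\nabla_dU$. Then $Z=X-U$ is an Itô process with diffusion coefficients $\sigma_dZ+R_d$. Since
$$\Psi_{0,t}Z_t=\mathbb E_t\int_0^T\chi(\tau-t)\Psi_{0,\tau}X_\tau\,d\tau,$$
the process $\Psi_{0,t}Z_t+\int_0^t\Psi_{0,\tau}\widetilde Z_\tau\,d\tau$ is a martingale. The matrix $\Psi_{0,t}$ is invertible, so Itô's product rule identifies the drift of $Z$:
$$dZ=\Big(aZ-\sum_d\sigma_d^\top R_d-\widetilde Z\Big)dt+\sum_d(\sigma_dZ+R_d)\,dW^d .$$
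In the derivative of $\mathbb E|Z|^2$, the terms that mix $Z$ and $R_d$ cancel:
$$\frac d{dt}\mathbb E|Z|^2=\mathbb E\Big[g|Z|^2+\sum_d|R_d|^2-2Z^\top\widetilde Z\Big].$$
Integrate over $[0,T']$, and use $g\ge0$ and (3.9). This gives
$$|Z_0|^2+\sum_d\|R_d\|_{T'}^2\le(\nu_0^2+2T\nu_0\nu_1)\,\|X\|_T^2 .$$
Since $x=Z_0+U_0$, Lemma 3.8 on $[0,T']$ and Cauchy–Schwarz yield
$$|x|^2\le e^{(M+1)^2/(\varsigma^2T')}\,(\nu_0^2+2T\nu_0\nu_1)\,\|X\|_T^2. \tag{3.10}$$

*Step 3: choice of $\chi$.* Fix a smooth probability density $\chi_1$ supported in $[0,1]$.

For (a), take $S=\varepsilon T$ and $\chi(r)=S^{-1}\chi_1(r/S)$. Then $\nu_0^2+2T\nu_0\nu_1\le C_\varepsilon/T$.

For (b), take $T'=(M+1)/(\varsigma\sqrt g)$, so that $S\ge1$, and take $\chi(r)=\chi_1(r-S+1)$. Then $\nu_0^2+2T\nu_0\nu_1\le CTe^{-g(T-T')}$.

In both cases (3.10) gives the claim. ∎

For the upper bounds we need a quantitative version of one half of Proposition 3.2.

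**Lemma 3.10.** *Let $M$ and $\theta$ be finite, and let $v=v^{[n]}\in\mathcal B_\theta$. With $z=\sqrt{\theta T}$ and $1<\rho\le3$,*
$$\|v-\Pi_{M,T}v\|_T\le\frac2{\rho-1}\,\frac{z^{n+1}}{(n+1)!}\,\rho^{-2(M-n)}e^{z(\rho-1/\rho)}\,\|v\| .$$

*Proof.* We have $v_w(r)=\int_{\Delta_\theta}k(\lambda,r)(\mathsf Hv)_w(\lambda)\,d\lambda$, where
$$k(\lambda,r)=\prod_{i=0}^n\mathrm J_0(2\sqrt{\lambda_ir_i})=\int_{[0,2\pi]^{n+1}}\cos\Big(2\sum_i\sqrt{\lambda_ir_i}\cos\varphi_i\Big)\frac{d\varphi}{(2\pi)^{n+1}} .$$
On $\Delta_\theta\times\Delta_T$, the argument of the cosine lies in $[-2z,2z]$.

Let $n\le M$. On the Bernstein ellipse of parameter $\rho$, we have $|\cos(2zy)|\le e^{z(\rho-1/\rho)}$. By Bernstein's theorem [18, Theorem 8.2], some polynomial of degree at most $2(M-n)$ approximates the cosine on $[-2z,2z]$ with error at most
$$\frac2{\rho-1}\,\rho^{-2(M-n)}e^{z(\rho-1/\rho)} .$$
Substitute this polynomial for the cosine. Integration in $\varphi$ removes all odd powers of each $\sqrt{r_i}$ and leaves a polynomial of degree at most $M-n$ in $r$.

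For $n>M$, approximate $k$ by zero. The same error bound holds because $|k|\le1$.

The set $\Delta_\theta\times\Delta_T$ has volume $z^{2n+2}/(n+1)!^2$. Bounding the error operator by its Hilbert–Schmidt norm gives the claim. ∎

*Proof of Theorem 3.7.*

*Lower bounds.* Since $A>0$, we have $J_T(u)\ge c\|X^u\|_T^2$. In (a), apply Proposition 3.9(a) with $\varepsilon$ arbitrarily small. In (b), apply Proposition 3.9(b). If its condition on $T$ fails, the claimed bound is at most a constant multiple of $c$. It then follows, after decreasing $c$, from $V_M(T)\ge\min_uI_1(x;u)>0$.

*Upper bounds.* We have $J_T(u^*)\to x^\top P_\infty x$. Together with Corollary 3.3, this gives $V_\infty(T)\to x^\top P_\infty x$. Since $V_M\ge V_\infty$, it remains to bound $\limsup V_M(T)$.

In Lemma 3.10, take $\rho=2$ and $\theta=M^2/(64T)$, so that $z=M/8$. For every $n$, the factor in front of $\|v\|$ is at most $e^{11z/2}4^{-M}\le2^{-M}$. Apply this to each chaos component of $\Pi_\theta u^*$ and use Lemma 3.1:
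$$\|u^*-\Pi_{M,T}u^*\|_T\le C\big(e^{-cM^2/T}+2^{-M}\big). \tag{3.11}$$
For $\kappa_+$ large enough, the right side is $o(1/\Gamma_T)$ in both (a) and (b). Now (3.3) gives $\limsup V_M(T)\le x^\top P_\infty x$.

*The sharp constant.* Let $N=1$, $g=0$ and $\kappa>\varsigma$. Then $a=-\varsigma^2/2$, and $b\ne0$ by stabilisability. Since $V_M$ decreases in $M$, we may take $M=\lceil\kappa\sqrt{T\log T}\rceil$.

We first modify $u^*$ so that its transform decays faster. Fix $\theta_0>0$ and let $F$ be the optimal feedback. Define
$$\gamma(\lambda)=\begin{cases}-(a+bF)^{-1},&\lambda\le\theta_0,\\ \varsigma^{-2},&\lambda>\theta_0,\end{cases}\qquad dY=\gamma Y\Big(-d\lambda+\sum_d\sigma_d\,dW^d\Big),\quad Y_0=x .$$
Put $\xi=\gamma Y$. Put $v=F\xi$ up to time $\theta_0$ and $v=-b^\top Y/(2|b|^2)$ afterwards. Then $(\xi,v)$ solves (3.4).

The process $Y$ is a deterministic multiple of a stochastic exponential with deterministic integrand. Hence, for $0\le\eta<1$,
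$$\sum_n(1+\eta)^n\,\mathbb E|Y^{[n]}_\lambda|^2=x^2\exp\int_0^\lambda\big((1+\eta)\varsigma^2\gamma^2-2\gamma\big)\le C_{\theta_0}\,e^{-(1-\eta)\lambda/\varsigma^2}. \tag{3.12}$$
So $(\xi,v)$ lies in $\mathcal H$, and the control $u=\mathsf Hv$ has state $X=\mathsf H\xi$.

Up to time $\theta_0$, the pair $(\xi,v)$ is the transform of the optimal pair. Afterwards it costs a fixed multiple of $\mathbb EY_{\theta_0}^2$, which tends to zero as $\theta_0\to\infty$ by the argument of Lemma 3.1. Moreover $\mathbb EX_T^2\to0$, because this function and its derivative are integrable. Consequently
$$\lim_{T\to\infty}J_T(u)\le P_\infty x^2+\epsilon(\theta_0),\qquad\text{where }\epsilon(\theta_0)\to0\text{ as }\theta_0\to\infty. \tag{3.13}$$

Next we approximate $u$, keeping $\theta_0$ fixed. Choose $\kappa'\in(\varsigma,\kappa)$ and $\eta>0$ with $(1-\eta)\kappa'^2>\varsigma^2$, and put $\theta=\kappa'^2\log T$. By (3.12),
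$$\|u^{[n]}\|\le C(1+\eta)^{-n/2},\qquad\sum_n\|u^{[n]}-\Pi_\theta u^{[n]}\|\le Ce^{-(1-\eta)\theta/(2\varsigma^2)}=o(T^{-1/2}).$$
Here $z=\sqrt{\theta T}\le(\kappa'/\kappa)M$. So for $\rho$ close to $1$, there is $c>0$ with $\rho^{-2M}e^{z(\rho-1/\rho)}\le e^{-2cM}$. For $\delta>0$ small, $M$ large and $n\le\delta M$, we also have
$$\frac{z^{n+1}\rho^{2n}}{(n+1)!}\le\Big(\frac{e\rho^2M}{n+1}\Big)^{n+1}\le e^{cM}.$$
Apply Lemma 3.10 to $\Pi_\theta u^{[n]}$ for $n\le\delta M$, and approximate the remaining components by zero. The error $f=u-\Pi_{M,T}u$ then satisfies
$$\sum_n\|f^{[n]}\|_T=o(T^{-1/2}). \tag{3.14}$$

Finally, let $Z$ be the state produced by the control $f^{[n]}$ from the initial value zero. It has no chaos components below $n$. Hence $Z^{[n]}_t=\int_0^te^{a(t-\tau)}bf^{[n]}_\tau\,d\tau$, and $\|Z^{[n]}\|_T\le|b|\,\|f^{[n]}\|_T/|a|$. Since $g=0$, Itô's formula gives, for $t\le T$,
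$$\mathbb EZ_t^2=2\,\mathbb E\int_0^tZ^{[n]}_\tau\,bf^{[n]}_\tau\,d\tau\le\frac{2|b|^2}{|a|}\,\|f^{[n]}\|_T^2 .$$
Take square roots, sum over $n$ and use (3.14). The states of $u$ and $\Pi_{M,T}u$ then differ by $o(T^{-1/2})$ in $L^2$, uniformly on $[0,T]$. Thus $J_T(\Pi_{M,T}u)-J_T(u)\to0$. By (3.13), $\limsup V_M(T)\le P_\infty x^2+\epsilon(\theta_0)$. Letting $\theta_0\to\infty$ completes the proof. ∎

### 3.5. Beyond nondegenerate multiplicative noise

Instability alone does not cause the blow-up in Theorem 3.7. Take the homogeneous system with $N=K=1$, $b\ne0$, all $\sigma_d=0$ and any $a$. Every polynomial $X$ of degree $M$ with $X_0=x$ is the state of the level-$M$ control $(X'-aX)/b$.

The extremal polynomial in (3.7) for $n=0$ has $\|X\|_T^2=x^2T/(M+1)^2$ and $|X_T|\le|x|$. The $L^2$ Markov inequality gives $\|X'\|_T\le CM^2T^{-1}\|X\|_T$. So the level $M=\lceil\sqrt T\rceil$ keeps the cost bounded.

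We do not classify the systems that lie between this case and Assumption 3.6. Our upper and lower constants are also not shown to agree when $g>0$, or when $g=0$ and $N>1$.

## 4. Examples

### 4.1. A stable scalar system

For $N=K=1$ and $g<0$, put $\beta=b^2/B$ and $\varsigma^2=\sum_d\sigma_d^2$. Equation (3.5) becomes
$$\frac{dP}{d\theta}=\frac{A+gP-\beta P^2}{a^2+\beta A+\beta\varsigma^2P},\qquad P(0)=-\frac Ag .$$
The numerator is the usual Riccati vector field.

Take $dX=(u-X)\,dt+dW$ with $A=B=1$. Then $dP/d\theta=(1-2P-P^2)/2$ and $P(0)=1/2$. Theorem 3.5(b) gives
$$\frac{V_M(T)}T\longrightarrow\sqrt2-1+\frac{2\sqrt2}{(1+\sqrt2)^4e^{\sqrt2\,\theta}-1}\qquad\text{as }T\to\infty,\ \frac{M^2}T\to\theta .$$
The limit exceeds the optimal ergodic cost $\sqrt2-1$ by about $21\%$ at $\theta=0$, $4.9\%$ at $\theta=1$ and $1.2\%$ at $\theta=2$.

### 4.2. The Brownian example of Aqsha, Bank and Sánchez-Betancourt

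The Brownian experiment in [5], with the horizon left free, is
$$dX=(1+u+X)\,dt+(1+X)\circ dW,\qquad X_0=10,\qquad J_T(u)=\|u\|_T^2+\mathbb EX_T^2 .$$
The process $\widetilde X=1+X$ solves $d\widetilde X=(\tfrac32\widetilde X+u)\,dt+\widetilde X\,dW$, so $g=4$ and $\varsigma=1$. The feedback $u=-4\widetilde X$ is stabilising. Hence the true value is bounded in $T$.

Here $A=0$, so we use Proposition 3.9 directly. Itô's formula gives
$$\frac d{dt}\mathbb E\widetilde X^2=4\,\mathbb E\widetilde X^2+2\,\mathbb E[\widetilde Xu]\ge3\,\mathbb E\widetilde X^2-\mathbb Eu^2 .$$
Therefore $3\|\widetilde X\|_T^2\le\mathbb E\widetilde X_T^2+\|u\|_T^2\le2J_T(u)+2$. Proposition 3.9(b) now yields
$$V_M(T)\ge\frac cT\,e^{4(T-M)}-1\qquad\text{for }M\le2T-3 .$$

Conversely, (3.3) remains valid when $A=0$, and the proof of (3.11) applies to any stabilising feedback. So $V_M(T)$ stays bounded when $M\ge CT$.

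In this example, a bounded cost requires $M\ge T-O(\log T)$, whatever state truncation $L$ is used. The full control tensor therefore needs a number of entries that grows exponentially in the horizon.
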